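# Minimal ranks for high fidelity hierarchical matrix samplers in Bayesian Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical off-diagonal low rank (HODLR) matrices make it possible to sample an approximate Gaussian process (GP) posterior in near linear time. Moran and Wheeler showed that the Kullback–Leibler divergence of this approximation can be made arbitrarily small, but their cost estimates hold the off-diagonal ranks fixed. We ask how large those ranks must be, and find the exact leading term for one-dimensional Matérn GPs whose smoothness $\nu$ is not a half-integer. With $n$ noisy observations, the smallest rank that keeps the expected divergence below a fixed tolerance is asymptotic to $\log^2 n/(8\pi^2)$ when $\nu>1/2$, whatever the length-scale and noise level. There is a transition at $\nu=1/2$. Below it, the posterior is cheaper to reproduce than the prior, and the constant becomes $(6\nu+1)/\{4\pi^2(2\nu+1)(2\nu+3)\}$. The hardest blocks lie in the middle of the tree. For approximations that inflate prior variances by at most a constant factor, we also determine the rank needed at every level and the minimal storage, which is of order $n\log^3 n$.

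## 1 Introduction

Gaussian processes are a standard prior for an unknown regression function. A direct draw from the posterior at $n$ inputs takes $\mathcal O(n^3)$ operations, so large problems call for a compressed covariance matrix. The HODLR format splits the inputs recursively in half and replaces the covariance between each pair of halves by a matrix of low rank [2].

Moran and Wheeler [1] built a Gibbs sampler, FIFA-GP, on this format. They bound the Kullback–Leibler (KL) divergence between the exact and approximate conditional posteriors in terms of an entrywise tolerance, and they report $\mathcal O(n\log^2 n)$ time and $\mathcal O(n\log n)$ storage. The first statement lets the tolerance shrink, while the second treats the ranks as constants. This raises a question: *what is the smallest rank at which their sampler can be faithful to the posterior?*

Standard low-rank estimates do not settle it. The divergence measures error relative to an ill-conditioned matrix, and it accumulates over all blocks. In addition, the likelihood corrects some errors in the prior, so an approximation may have a poor prior and an accurate posterior.

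We answer the question to leading order for Matérn kernels on regular or random designs. The upper bound is an explicit construction. The lower bound covers all positive definite HODLR matrices with polynomially bounded entries, however they are computed. To our knowledge, no matching bounds on HODLR rank in KL divergence were previously available for either the prior or the posterior.

Section 2 gives the model and reviews existing guarantees. Section 3 defines the approximations. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Gaussian process models

### 2.1 Gaussian process regression

Let $x_1<\dots<x_n$ lie in $[0,1]$, and suppose
$$y_i=f(x_i)+e_i,\qquad e_i\sim \mathrm N(0,\tau^{-1})\text{ independently}.$$
Here $f$ is a centered GP with Matérn covariance $k(z)\propto(\kappa|z|)^\nu\,\mathsf K_\nu(\kappa|z|)$. All hyperparameters are fixed. Write $s=\nu+\frac12$, $\boldsymbol f=(f(x_i))_i$ and $K=[k(x_i-x_j)]_{ij}$.

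When $s$ is an integer, $K$ already has off-diagonal rank at most $s$. **We assume throughout that $s$ is not an integer.**

We also assume that, for a constant $C_0$ and $q=C_0\log n/n$:

**(D)** Every interval $J\subset[0,1]$ of length at least $q$ contains between $n|J|/C_0$ and $C_0n|J|$ inputs, and distinct inputs are at least $n^{-C_0}$ apart.

Equispaced inputs satisfy (D). So do independent inputs from a density bounded above and away from zero, almost surely for large $n$, by Chernoff's inequality and the Borel–Cantelli lemma.

### 2.2 Existing approximation guarantees

Blocks joining adjacent intervals are known to admit approximations of entrywise accuracy $\epsilon$ and rank $\mathcal O(\log n\log(1/\epsilon))$ [3]. For Cauchy matrices, rational approximation gives bounds with explicit constants [4]. These results concern a single block in an unweighted norm. The dependence of the KL divergence on hierarchical rank has been studied numerically in [6].

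Other formats have guarantees of their own. Sparse inverse Cholesky factors have KL bounds for elliptic kernels with integer $s$ [7]. Rational approximation of the Matérn spectral density gives a covariance error that is root-exponentially small in the order [8]. Banded approximations have been analyzed in terms of posterior contraction and KL divergence [9]. None of these gives a lower bound for HODLR matrices.

The closest idea comes from physics. Franco-Rubio and Cirac [10] prove that Gaussian matrix product approximations of a critical fermion chain need more than logarithmic rank. They also argue heuristically for a squared logarithm, by sharing an error budget among cuts.

Our proofs use Newman's geometrically spaced rational functions [5], and the decay produced by vanishing moments, as in wavelet compression [11].

## 3 Covariance approximation using HODLR matrices

Split the ordered inputs into two halves whose sizes differ by at most one, and repeat down to singletons. The root has level $0$. A node $v$ of level $\ell$ has children $v^-$ and $v^+$, and we define $\alpha_v$ by $2^\ell=n^{\alpha_v}$. Its *cut* $c_v$ is the midpoint of the gap between its children. Stopping at dense leaves of size $n^{o(1)}$ would not change Theorem 4.2.

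An *approximation* is a positive definite matrix $\tilde K$ whose diagonal entries are at most $n^{C_0}k(0)$. The usual constructions keep the diagonal of $K$, so they meet this bound. Let
$$r_v=\operatorname{rank}\tilde K_{v^-,v^+}.$$
The *HODLR rank* of $\tilde K$ is $\max_v r_v$.

Given $\tilde K$, Algorithm 1 of [1] draws from
$$\mathcal Q_{\boldsymbol y}=\mathrm N(\tau\tilde\Sigma\boldsymbol y,\tilde\Sigma),\qquad \tilde\Sigma=\tilde K(\tau\tilde K+I)^{-1}.$$
The exact posterior $\mathcal P_{\boldsymbol y}$ has $K$ in place of $\tilde K$. We use the divergence of [1], averaged over data from the model:
$$\mathcal D(\tilde K)=\mathbb E_{\boldsymbol y}\,\mathcal D_{KL}(\mathcal P_{\boldsymbol y}\,\|\,\mathcal Q_{\boldsymbol y}).$$
We allow $\tau=0$, meaning no data. Then $\mathcal D$ is the divergence between the two priors.

## 4 Ranks required for posterior fidelity

### 4.1 Approximation fidelity

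Put
$$E=K^{-1/2}(\tilde K-K)K^{-1/2},\qquad Z=(I+E)^{-1}-I,\qquad W=(I+\tau K)^{-1}.$$
Let $K_\tau=K+\tau K^2$ and $\|\Delta\|_\tau=\|K_\tau^{-1/2}\Delta K^{-1/2}\|_F$, so that $\|\tilde K-K\|_\tau^2=\operatorname{tr}(WE^2)$.

**Lemma 4.1.** If $\mathcal D(\tilde K)\le1$ or $\|E\|_2\le\frac12$, then $\mathcal D(\tilde K)\asymp\operatorname{tr}(WZ^2)$, with absolute constants.

*Proof.* See Appendix.

Fix tolerances $\varepsilon_n\le1$ with $\varepsilon_n=n^{-\gamma+o(1)}$, where $\gamma\ge0$. A fixed tolerance has $\gamma=0$. Define
$$g(u)=\begin{cases}(1-2su)_+,&\tau>0,\\0,&\tau=0,\end{cases}\qquad
A_\gamma(\alpha)=\int_\alpha^1\big(\alpha+\gamma-g(u)\big)_+\,du .$$

**Theorem 4.2.** Let $r_n^*$ be the smallest HODLR rank of an approximation with $\mathcal D(\tilde K)\le\varepsilon_n$. Then
$$\lim_{n\to\infty}\frac{r_n^*}{\log^2n}=\frac1{2\pi^2}\max_{0\le\alpha\le1}A_\gamma(\alpha).$$
For $\gamma=0$ and $\tau>0$, the limit is
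$$\frac1{8\pi^2}\quad\text{if }\nu>\tfrac12,\qquad\qquad
\frac{6\nu+1}{4\pi^2(2\nu+1)(2\nu+3)}\quad\text{if }\nu<\tfrac12 .$$
For $\gamma=0$ and $\tau=0$, it is $1/(8\pi^2)$ for every $\nu$.

*Proof.* See Appendix.

The formula can be read informally as follows. A level with $n^\alpha$ nodes can afford a divergence of $n^{-\alpha-\gamma}$ per node. Each node contains the scales $n^{-u}$, for $\alpha\le u\le1$, around its cut. The data discount a squared relative error at scale $n^{-u}$ by the factor $n^{-g(u)}$. Finally, relative accuracy $\delta$ costs rank $\pi^{-2}\log(1/\delta)$ per unit of logarithmic scale.

Small blocks are numerous, and large blocks span many scales. For $\gamma=0$ and $\tau>0$, the hardest blocks have about $\sqrt n$ inputs when $\nu>\frac12$, and about $n^{(2\nu+1)/(2\nu+3)}$ inputs when $\nu<\frac12$.

### 4.2 Rank by level and storage

**Theorem 4.3.** The following hold with $o(1)$ terms that are uniform over levels.

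(a) For large $n$ there is an approximation with the same diagonal as $K$, with $\|E\|_2=o(1)$ and $\mathcal D(\tilde K)\le\varepsilon_n$, such that every node has
$$r_v\le\{A_\gamma(\alpha_v)+o(1)\}\frac{\log^2n}{2\pi^2}.$$

(b) Fix $\Lambda>1$. If $\mathcal D(\tilde K)\le\varepsilon_n$ and $\tilde K\preceq\Lambda K$, then all but a fraction $o(1)$ of the nodes of each level have
$$r_v\ge\{A_\gamma(\alpha_v)-o(1)\}\frac{\log^2n}{2\pi^2}.$$

*Proof.* See Appendix.

When $\tau=0$, the condition $\tilde K\preceq e^3K$ follows from $\mathcal D\le1$. When $\tau>0$, no such bound follows, because the likelihood can override a very diffuse prior on smooth functions. Theorem 4.2 does not assume it, and so needs a further argument.

The low-rank factors at a node $v$ have $|v|r_v$ entries.

**Corollary 4.4.** Let $\gamma=0$, $\tau>0$ and $\Lambda>1$. Among approximations with $\mathcal D(\tilde K)\le\varepsilon_n$ and $\tilde K\preceq\Lambda K$,
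$$\min\sum_v|v|\,r_v\sim\left(1-\frac1{(2\nu+1)^2(2\nu+2)}\right)\frac{n\log^3n}{12\pi^2\log2}.$$
For $\tau=0$ the same holds without the factor in parentheses.

*Proof.* See Appendix.

### 4.3 Entrywise tolerances

The proof of the fidelity bound in [1] assumes an entrywise error below $\lambda_{\min}(K)/n^2$. This asks for much more rank than fidelity does.

**Proposition 4.5.** If $\|\tilde K-K\|_{\max}\le\lambda_{\min}(K)/n^2$, then the root block has rank at least $(\nu+2-o(1))\log^2n/\pi^2$.

*Proof.* See Appendix.

At a fixed tolerance this is asymptotically at least $8(\nu+2)$ times $r_n^*$. By Theorem 4.3(a), the root itself needs rank only $o(\log^2n)$.

## 5 Discussion

Posterior fidelity is compatible with near linear cost for Matérn GPs, but not with bounded rank unless $\nu$ is a half-integer. The results also suggest allocating rank by level, with the most given to blocks of intermediate size.

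The theorems identify leading terms only. At $n=10^5$, the value of $\log^2n/(8\pi^2)$ is below $2$, so lower order terms will matter in practice. We have not run simulations. The lower bounds concern the divergence averaged over data, with fixed hyperparameters and one-dimensional inputs. We do not know whether the storage constant in Corollary 4.4 holds for $\tau>0$ without the condition $\tilde K\preceq\Lambda K$.

## A Appendix

### A.1 Conventions and standard estimates

Fix a small $\eta>0$, and then a large integer $M>2s$. Constants in $\lesssim$ may depend on the model, $C_0$, $\gamma$, $\Lambda$, $\eta$ and $M$, but not on $n$ or the node. Constants multiplying $\eta$ depend on neither $\eta$ nor $M$. All statements are for large $n$, and the theorems follow on letting $\eta\to0$ slowly.

An error is *negligible* if it can be made $\mathcal O(n^{-D})$ for any prescribed $D$. A function or measure has *vanishing moments* if it annihilates polynomials of degree below $M$. We identify vectors in $\mathbb R^n$ with measures on the inputs, and write $\varphi_X=(\varphi(x_i))_i$.

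The following facts are proved in Section A.3.

**(F1)** On $(0,2]$,
$$k(z)=\int_0^4\frac{\mu(t)}{z+t}\,dt+k_0(z),$$
where $k_0$ is analytic in $|z|<4$, $\mu$ has constant sign, and $|\mu(t)|\asymp t^{2\nu}$. Also, $k$ extends analytically to $\operatorname{Re}z>0$ and is bounded on bounded subsets there.

**(F2)** Let $a$ be a signed measure with vanishing moments on an interval $J\subset[0,1]$ of length at most $\rho$. Then for $x\in[0,1]$,
$$|(k*a)(x)|\lesssim\|a\|_1\,\rho^{2\nu}\{1+\operatorname{dist}(x,J)/\rho\}^{2\nu-M}.$$

**(F3)** We have $|K^{-1/2}\varphi_X|\lesssim\|\varphi\|_{H^s}$. Functions with disjoint supports satisfy $\|\sum\varphi_i\|_{H^s}^2\lesssim\sum\|\varphi_i\|_{H^s}^2$. The eigenvalues of $K$, in decreasing order, satisfy $n^{-2\nu C_0}\lesssim\lambda_j\lesssim nj^{-2s}$.

**(F4)** Let $\tau>0$. Suppose $\varphi$ is smooth, has vanishing moments, and is supported in an interval $J\subset[0,1]$ with $|J|\ge n^{-2}$ and $\operatorname{dist}(J,\{0,1\})\gtrsim n^\eta|J|$. Then
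$$|K_\tau^{-1/2}\varphi_X|\lesssim n^{-1/2}\|\varphi\|_{H^{2s}}.$$

We also use some direct consequences of (D). A node of level $\ell$ has diameter $\lesssim2^{-\ell}\log n$. If $2^\ell\le n^{1-\eta}$, each of its children has diameter $\gtrsim2^{-\ell}$. In that case the cuts of levels up to $\ell$ are at distance $\gtrsim2^{-\ell}$ from one another and from $\{0,1\}$, and inputs within $o(2^{-\ell})$ of $c_v$ belong to $v$.

The constant $\pi^2$ enters through
$$\int_0^\infty\log\coth(t/2)\,dt=2\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}4.\tag{1}$$

### A.2 Proofs

#### Proof of Lemma 4.1

For the variable $K^{-1/2}\boldsymbol f$, the two posterior precisions are $W^{-1}$ and $W^{-1}+Z$. The exact posterior mean $m$ is centered with covariance $I-W$, and the two means differ by $(W^{-1}+Z)^{-1}Zm$. With $Y=W^{1/2}ZW^{1/2}$, the Gaussian KL formula gives
$$2\mathcal D=\operatorname{tr}Y-\log\det(I+Y)+\|(I+Y)^{-1/2}W^{1/2}Z(I-W)^{1/2}\|_F^2 .$$
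Either hypothesis confines the eigenvalues of $I+Y$ to a fixed compact subset of $(0,\infty)$. Hence
$$\mathcal D\asymp\|Y\|_F^2+\|W^{1/2}Z(I-W)^{1/2}\|_F^2=\operatorname{tr}(WZ^2).\qquad\square$$

#### Proof of Theorem 4.3(a)

Fix a node $v$ and put $\alpha=\alpha_v$. Write the inputs of its children as $c_v-x$ and $c_v+y$, so that the block has entries $k(x+y)$.

**Part 1: separating the scales.** Choose scales $\rho_0>\dots>\rho_L$, starting from the diameter of $v$.

- Take $\mathcal O(\eta\log n)$ *short steps*, each of ratio at most $2$, down to $n^{-\alpha-\eta}$.
- Then take *long steps* of ratio $n^\eta$ until the scale is at most $1/n$.

If $\alpha>1-2\eta$, use only short steps until the scale is at most $1/n$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_j=\chi(\cdot/\rho_j)$ and $\psi_j=\chi_j-\chi_{j+1}$. On the block,
$$1=\chi_L\otimes\chi_L+\sum_{j<L}\big(\psi_j\otimes\psi_j+\psi_j\otimes\chi_{j+1}+\chi_{j+1}\otimes\psi_j\big).$$
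Multiply this identity by $k(x+y)$. The first term has $\mathcal O(\log n)$ nonzero rows by (D), and we keep it exactly.

Consider a mixed term, or a term $\psi_j\otimes\psi_j$ from a short step. One variable is at most $4\rho_{j+1}$ and the other is at least $\rho_{j+1}$. By (F1), the Taylor series of $k(x+y)$ in the former variable about $2\rho_{j+1}$ converges geometrically, with ratio $2/3$. Rank $\mathcal O(\log n)$ therefore gives negligible entrywise error. All these terms together cost rank $\mathcal O(\eta\log^2n)$.

**Part 2: a long step.** Write $\rho=\rho_j=n^{-u}$ and $\psi=\psi_j$, so that $x,y\in[\rho n^{-\eta},2\rho]$. In (F1), the sum of $k_0$ and the integral over $t>8\rho$ is analytic and bounded for $|z|\le6\rho$. A polynomial of degree $\mathcal O(\log n)$ approximates it with negligible error.

For the remaining integral, set
$$b=\tfrac12(\alpha+\gamma-g(u))_++C_1\eta,\qquad h=\frac{\pi^2}{b\log n},$$
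where $C_1$ will depend only on $s$. Let $p_1,\dots,p_N$ be a geometric progression of ratio $e^h$ filling
$$[\rho n^{-\eta}e^{-\sqrt{\log n}},\ 10\rho e^{\sqrt{\log n}}].$$
Then $N=(\eta b/\pi^2+o(1))\log^2n$. Define
$$B(x)=\prod_i\frac{x-p_i}{x+p_i}=\prod_i\tanh\frac{\log x-\log p_i}2 .$$
For each fixed $a\ge0$ and all $x\in[\rho n^{-\eta},10\rho]$,
$$|x^aB^{(a)}(x)|\lesssim N^a\exp\left\{-\frac2h\int_{(a+1)h}^{\sqrt{\log n}-h}\log\coth(t/2)\,dt\right\}=n^{-b/2+o(1)}.\tag{2}$$
To see this, differentiate in $\log x$. Each term of the product rule leaves all but at most $a$ factors untouched, and derivatives of $\tanh$ are bounded. On either side of $\log x$, the $i$th nearest of the points $\log p_1,\dots,\log p_N$ is within $ih$. Comparing the sum of logarithms with an integral and applying (1) gives (2).

Since $B(-w)=1/B(w)$, the function $x\mapsto\{1-B(x)B(w)\}/(x+w)$ lies in the span of the $N$ functions $1/(x+p_i)$. Take $w=y+t$ and integrate in $t$. This gives a rank $N$ approximation with remainder
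$$e(x,y)=\psi(x)\psi(y)B(x)\int_0^{8\rho}\frac{\mu(t)B(y+t)}{x+y+t}\,dt.$$
By (2), for $a,a'\le\lceil2s\rceil$,
$$|\partial_x^a\partial_y^{a'}e|\le\rho^{2\nu-a-a'}n^{-b+C\eta},\tag{3}$$
where $C$ depends only on $s$.

Choose $\phi_0,\dots,\phi_{M-1}\in C_c^\infty(1,2)$ with $\int x^{i'}\phi_i=\delta_{ii'}$ for $i,i'<M$. Subtract from $e$ the rank $M$ function
$$\sum_{i<M}\phi_i(x/\rho)\int(x'/\rho)^ie(x',y)\,dx'/\rho,$$
and then do the same in $y$. Add both corrections to the approximation. The new remainder, still called $e$, has vanishing moments in each variable and support in $(0,2\rho]^2$. It satisfies (3) after increasing $C$ by one.

Take $C_1=C+2$. Rescaling (3) and using $2\nu+1=2s$ gives, for $\sigma\in\{s,2s\}$,
$$\|e\|_{H^\sigma\otimes H^s}\le\rho^{s-\sigma}\,n^{-(\alpha+\gamma-g(u))_+/2-\eta}.\tag{4}$$
The same holds with the variables exchanged.

The sum of $N$ over the long steps is a Riemann sum of mesh $\eta$. Together with Part 1, it gives
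$$r_v\le\{A_\gamma(\alpha)+\mathcal O(\eta)\}\frac{\log^2n}{2\pi^2}.$$

**Part 3: adding the errors.** Define $\tilde K$ by these blocks, their transposes and the diagonal of $K$. Fix a level and a long step. Let $\Delta$ be the matrix that collects the remainders $e$ from all $n^\alpha$ nodes of that level. These remainders have disjoint supports in each variable.

By (F3), the map $(\varphi_v)_v\mapsto K^{-1/2}(\sum_v\varphi_v)_X$ is bounded on the orthogonal direct sum of the corresponding subspaces of $H^s$. The matrix $K^{-1/2}\Delta K^{-1/2}$ factors through two such maps and a block diagonal operator whose blocks are the remainders. Thus (4) gives
$$\|K^{-1/2}\Delta K^{-1/2}\|_2\lesssim n^{-\eta}.$$

Next expand each remainder in an orthonormal basis of $H^s$ in its second variable. In the first variable, apply (F4) if $g(u)>0$, noting that $\rho^{-2s}/n=n^{-g(u)}$. If $g(u)=0$, apply (F3) and $K_\tau\succeq K$. Summing over nodes with (F3) in the second variable,
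$$\|\Delta\|_\tau^2\lesssim n^\alpha\,n^{-g(u)}\,n^{-(\alpha+\gamma-g(u))_+-2\eta}\le n^{-\gamma-2\eta}.$$
Both bounds also hold for $\Delta^T$.

There are $\lesssim\log n$ such matrices. The negligible errors remain negligible in both norms, by the lower bound on $\lambda_n$ in (F3). Hence $\|E\|_2=o(1)$ and $\operatorname{tr}(WE^2)\le n^{-\gamma-\eta}$. In particular, $\tilde K$ is positive definite and $Z^2\preceq4E^2$. Lemma 4.1 gives $\mathcal D\le\varepsilon_n$. $\square$

#### Test vectors for the lower bounds

Fix $\alpha\in[0,1-5\eta]$. Call a node *active* if its level satisfies $n^\alpha\le2^\ell\le n^{\alpha+\eta}$.

**Lemma A.1.** There is an integer
$$R=\{A_\gamma(\alpha)+\mathcal O(\eta)\}\frac{\log^2n}{2\pi^2}$$
and, for each active $v$, there are $n\times R$ matrices $T_v^\pm$ with columns supported in $v^\pm$, with the following properties. Here $T$ is the concatenation of all these matrices.

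(i) All singular values of $(T_v^-)^TKT_v^+$ are at least $n^{2\eta}$.

(ii) The entries of $T^TKT$ that link different nodes are negligible.

(iii) $\|T^T\Delta T\|_F^2\le n^{\alpha+\gamma-2\eta+o(1)}\|\Delta\|_\tau^2$ for every symmetric $\Delta$.

*Proof.* **Part 1: construction.** Let $u$ range over $\alpha+2\eta,\alpha+3\eta,\dots$, up to $1-2\eta$. Set
$$b=\tfrac12(\alpha+\gamma-g(u))-(2s+4)\eta,$$
and keep only those $u$ for which $b\ge\eta$. Put
$$\rho=n^{-u},\qquad\rho'=\rho n^{-\eta+\eta^2},\qquad h=\frac{\pi^2}{b\log n}.$$
Let $z_1,\dots,z_N$ be the points $\rho'e^{ih}$ that lie in $[\rho',\rho]$, and let $\xi_i=z_i-\rho'/2$.

Let $V\subset\mathbb R^N$ consist of the vectors $\beta$ for which $\sum_i\beta_i\delta_{\xi_i}$ has vanishing moments. It has dimension $N-M$.

By (D), near each point $c_v\pm\xi_i$ there are $M$ inputs that are $q$-separated and within distance $2Mq$ of it. They lie in $v^\pm$, since $n^{-1+\eta}\le\rho'\le\rho\le n^{-\alpha-2\eta}$. Replace evaluation at $c_v\pm\xi_i$ by Lagrange interpolation from these inputs, whose weights are bounded. For a unit vector $\beta\in V$, this turns $\sum_i\beta_i\delta_{c_v\pm\xi_i}$ into a vector $a^\pm(\beta)\in\mathbb R^n$ with vanishing moments and $\|a^\pm(\beta)\|_1\lesssim\log n$.

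The columns of $T_v^\pm$ are
$$\omega_u\,a^\pm(\beta),\qquad\omega_u=\rho^{-\nu}n^{(\alpha+\gamma-g(u)-2\eta)/4},$$
for each retained $u$ and each $\beta$ in an orthonormal basis of $V$. Since $N=(\eta-\eta^2)b\log^2n/\pi^2+\mathcal O(1)$, the number of columns is as stated.

**Part 2: properties (i) and (ii).** By (F1), $|k^{(M)}(z)|\lesssim z^{2\nu-M}$. Interpolation therefore changes each covariance across the cut by $\lesssim(q/\rho')^M$. The vanishing moments reduce the contribution of $k_0$ to $\lesssim N\rho^M$. Both errors are negligible for large $M$. Up to these errors and a fixed sign,
$$a^-(\beta)^TKa^+(\beta')=\beta^TS\beta',\qquad S_{ij}=\int_0^4\frac{|\mu(t)|}{\xi_i+\xi_j+t}\,dt.$$

Since
$$\frac1{\xi_i+\xi_j+t}=\int_0^\infty e^{-\lambda\xi_i}e^{-\lambda\xi_j}e^{-\lambda t}\,d\lambda,$$
the matrices with these entries are positive semidefinite and decrease in $t$. Restricting the integral to $t\le\rho'$ shows that $S\succeq c\,(\rho')^{2s}\,\Gamma$, where $\Gamma_{ij}=1/(z_i+z_j)$. Cauchy's determinant formula and (1) give
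$$(\Gamma^{-1})_{ii}=2z_i\prod_{j\ne i}\left(\frac{z_i+z_j}{z_i-z_j}\right)^2\le2\rho\prod_{j\ge1}\coth^4(jh/2)\le2\rho\,e^{\pi^2/h}.$$
Bounding $\|\Gamma^{-1}\|_2$ by its trace, we obtain
$$\lambda_{\min}(S)\ge\rho^{2\nu}n^{-2s\eta-b-o(1)}.\tag{5}$$
After multiplication by $\omega_u^2$, this is at least $n^{3\eta-o(1)}$.

Now take two columns with different values of $u$. The distance between their supports is $\gtrsim n^{\eta^2}$ times the smaller scale $\rho$, so (F2) makes their covariance negligible. This proves (i). For columns at different nodes the corresponding ratio is $\gtrsim n^\eta$, which proves (ii).

**Part 3: property (iii).** Let $T_0$ have columns $\rho^{-\nu}a^\pm(\beta)$, and let $\Theta$ be diagonal with the corresponding entries $n^{-g(u)/2}$. By (F2) and (D), each column $a$ of $T_0$ satisfies
$$a^TKa\le n^{o(1)},\qquad|Ka|^2\le n^{1+o(1)}\rho^{2s}.$$
Hence $a^TK_\tau a\le n^{g(u)+o(1)}$.

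Each node has $\mathcal O(\log^2n)$ columns. Inner products between different nodes are negligible for $K$. They are also negligible for $K^2$, because every input is far from at least one of the two supports. Therefore
$$\|K^{1/2}T_0\|_2\le n^{o(1)},\qquad\|K_\tau^{1/2}T_0\Theta\|_2\le n^{o(1)}.$$
The matrix $X=T_0^T\Delta T_0$ is symmetric, so the arithmetic–geometric mean inequality gives
$$\|\Theta^{1/2}X\Theta^{1/2}\|_F\le\|\Theta X\|_F\le n^{o(1)}\|\Delta\|_\tau.$$
Since $T=n^{(\alpha+\gamma-2\eta)/4}T_0\Theta^{1/2}$, property (iii) follows. $\square$

#### Proof of Theorem 4.3(b)

Fix a level with $2^\ell=n^\alpha$. If $\alpha>1-5\eta$, then $A_\gamma(\alpha)=\mathcal O(\eta)$ and there is nothing to prove. Otherwise apply Lemma A.1.

The hypothesis gives $E^2\preceq\Lambda^2Z^2$, so $\|\tilde K-K\|_\tau^2\lesssim\varepsilon_n$ by Lemma 4.1. By (iii),
$$\|T^T(\tilde K-K)T\|_F^2\le n^\alpha.$$
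By (i), each node with $r_v<R$ contributes at least $n^{4\eta}$ to the left side. Such nodes form a fraction at most $n^{-4\eta}$ of the level. $\square$

#### Proof of Theorem 4.2

The upper bound follows from Theorem 4.3(a), and the lower bound for $\tau=0$ from Theorem 4.3(b). Suppose then that $\tau>0$, and that $\tilde K$ has HODLR rank $r$ and $\mathcal D\le\varepsilon_n$.

Put $\alpha_0=(1-\gamma)_+/(2s+1)$. If $\alpha_0>0$, then on $[0,\alpha_0]$ we have $A_\gamma(\alpha)=\int_0^1(\alpha+\gamma-g(u))_+\,du$, which is nondecreasing. By continuity, it suffices to fix $\alpha\in(\alpha_0,1)$ and prove that $R-r\lesssim\log n$, with $R$ as in Lemma A.1. We may assume $r\le R\lesssim\log^2n$.

The plan is to isolate the excess variance of $\tilde K$, and then find a node whose test vectors can be adjusted so that they barely detect it.

**Part 1: isolating the excess variance.** Let $E_0=\min(E,1)$, defined through the eigenvalues, and let $K_0=K^{1/2}(I+E_0)K^{1/2}$. Then $E_0^2\preceq4Z^2$, so Lemma 4.1 gives $\|K_0-K\|_\tau^2\lesssim\varepsilon_n$.

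We have $0\preceq\tilde K-K_0\preceq\tilde K$. Let $p$ be the rank of this difference. On the corresponding $p$ eigenvectors of $E$, the eigenvalues of $Z^2$ are at least $\frac14$. Ky Fan's minimum principle and (F3) give
$$\varepsilon_n\gtrsim\operatorname{tr}(WZ^2)\ge\frac14\sum_{j\le p}\frac1{1+\tau\lambda_j}\gtrsim p\min(1,p^{2s}/n).$$
Since $\alpha>\alpha_0$, it follows that $p\le n^\alpha$.

By (ii) and (iii), we can now write
$$T^T\tilde KT=\Psi+\Omega+GG^T.\tag{6}$$
Here $\Psi$ is the part of $T^TKT$ that is block diagonal over active nodes, $\|\Omega\|_F^2\le n^\alpha$, and $G$ has $p$ columns. The bound on the diagonal of $\tilde K$ gives $\|G\|_2\le n^{\mathcal O(1)}$.

For any node $w$, let $G_w$ consist of the rows of $G$ that belong to active nodes $v\subseteq w$. Define
$$F(w)=\log\det(I+G_wG_w^T)=\log\det(I+G_w^TG_w).$$
Then $F(w)\ge F(w^\pm)\ge0$, and $F(\text{root})\lesssim p\log n$.

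**Part 2: finding a node where $F$ changes little.** Let $\ell_0$ be the first active level, and let $w$ lie above it. The block determinant formula gives
$$F(w^-)+F(w^+)-F(w)=-\sum_j\log(1-\sigma_j^2),$$
where the $\sigma_j$ are the singular values of
$$(I+G_{w^-}G_{w^-}^T)^{-1/2}\,G_{w^-}G_{w^+}^T\,(I+G_{w^+}G_{w^+}^T)^{-1/2}.$$
The bound on $G$ gives $1-\sigma_j^2\ge n^{-\mathcal O(1)}$, and hence $-\log(1-\sigma_j^2)\lesssim\sigma_j^2\log n$.

The corresponding block of $\Psi$ is zero. By (6), $G_{w^-}G_{w^+}^T$ therefore differs from a matrix of rank at most $r$ by a block $\Omega_w$ of $\Omega$. It follows that $\sum_j\sigma_j^2\le r+\|\Omega_w\|_F^2$. The blocks $\Omega_w$ are disjoint, so summing over all nodes above level $\ell_0$ gives
$$2^{-\ell_0}\sum_{\text{level }\ell_0}F(w)\lesssim2^{-\ell_0}\big(p+2^{\ell_0}r+\|\Omega\|_F^2\big)\log n\lesssim\log^3n.\tag{7}$$

For active $w$, put $D_w=2F(w)-F(w^-)-F(w^+)\ge0$. The level averages of $D_w$ telescope, and their sum is twice the left side of (7). There are $\gtrsim\log n$ active levels, so on one of them the average is $\lesssim\log^2n$.

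On that level, the principal blocks of $\Omega$ indexed by the active nodes $v\subseteq w$ have mean squared Frobenius norm at most $1$. By Markov's inequality, some node $w$ has $D_w\lesssim\log^2n$ and a principal block of norm at most $2$. Fix this node.

**Part 3: adjusting its test vectors.** Let $P_\pm$ be the rows of $G$ belonging to $T_w^\pm$, and put
$$H_\pm=P_\pm(I+G_{w^\pm}^TG_{w^\pm})^{-1}P_\pm^T.$$
Then $\log\det(I+H_\pm)\le F(w)-F(w^\pm)\le D_w$. Thus $H_\pm$ has at most $D_w/(\eta\log n)\lesssim\log n$ eigenvalues above $n^\eta$. Let $U_\pm\subset\mathbb R^R$ be the span of its remaining eigenvectors.

The ridge regression identity
$$\beta^TH_\pm\beta=\min_\zeta\big\{|\zeta|^2+|P_\pm^T\beta+G_{w^\pm}^T\zeta|^2\big\}\tag{8}$$
has a minimizer $\zeta_\pm(\beta)$ that is linear in $\beta$. Define $t_\pm(\beta)$ to be $T_w^\pm\beta$ plus the combination, with coefficients $\zeta_\pm(\beta)$, of the test vectors of active nodes inside $w^\pm$. This vector is supported in $w^\pm$. Hence the bilinear form $t_-(\beta)^T\tilde K\,t_+(\beta')$ has rank at most $r$.

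Evaluate this form using (6), for unit vectors $\beta\in U_-$ and $\beta'\in U_+$.

- The term $\Psi$ contributes exactly $\beta^T(T_w^-)^TKT_w^+\beta'$, since $w$ is the only node whose test vectors appear on both sides.
- The term $\Omega$ contributes at most $2(1+n^\eta)$ in absolute value, by (8).
- The term $GG^T$ contributes at most $n^\eta$ in absolute value, by (8).

By (i) and interlacing, the first term, restricted to $U_-\times U_+$, has at least $R-\operatorname{codim}U_--\operatorname{codim}U_+$ singular values of size at least $n^{2\eta}$. The other two terms are too small to cancel any of these. Therefore $R-r\lesssim\log n$, as required.

**Part 4: the constants.** Let $\gamma=0$. We always have $A_0(\alpha)\le\alpha(1-\alpha)\le\frac14$. Equality holds at $\alpha=\frac12$ if $\tau=0$ or $s>1$.

If $\tau>0$ and $s<1$, then $A_0$ increases up to $1/(2s+1)$ and decreases after $1/(2s)$. Between these points,
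$$A_0(\alpha)=\alpha(1-\alpha)-\frac{(1-2s\alpha)^2}{4s}.$$
The maximum is at $\alpha=1/(s+1)$ and equals $(3s-1)/\{4s(s+1)\}$. Substituting $s=\nu+\frac12$ completes the proof. $\square$

#### Proof of Corollary 4.4

Sum Theorem 4.3 over the levels, whose values of $\alpha$ are spaced by $\log2/\log n$. The minimum is asymptotic to $n\log^3n/(2\pi^2\log2)$ times
$$\int_0^1A_0(\alpha)\,d\alpha=\frac12\int_0^1(u-g(u))_+^2\,du.$$
This equals $\frac16$ for $\tau=0$, and $\frac16\big[1-1/\{4s^2(2s+1)\}\big]$ for $\tau>0$. $\square$

#### Proof of Proposition 4.5

By (F3), the entrywise error is $\lesssim n^{-2\nu-2}$. Repeat Parts 1 and 2 of Lemma A.1 at the root, with
$$\alpha=0,\qquad b=2\nu+2-2\nu u-(2s+4)\eta,\qquad\omega_u=n^{\nu+1}.$$
By (5), property (i) still holds. The columns have $\ell^1$ norm $\lesssim n^{\nu+1}\log n$, so $\|(T^-)^T(\tilde K-K)T^+\|_2\le n^{o(1)}$. The rank of the root block is therefore at least the number of columns, which is
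$$\left\{\int_0^1(2\nu+2-2\nu u)\,du+\mathcal O(\eta)\right\}\frac{\log^2n}{\pi^2}=\{\nu+2+\mathcal O(\eta)\}\frac{\log^2n}{\pi^2}.\qquad\square$$

### A.3 Additional analytic work

**Verification of (F1).** The function $z^\nu\mathsf K_\nu(z)$ is analytic off $(-\infty,0]$ and bounded on bounded sets. The continuation formula [12] states that
$$\mathsf K_\nu(te^{\pm i\pi})=e^{\mp i\pi\nu}\mathsf K_\nu(t)\mp i\pi\mathsf I_\nu(t).$$
The jump across the negative axis is therefore $-2\pi i\cos(\pi\nu)\,t^\nu\mathsf I_\nu(t)$. Cauchy's formula on the slit disc of radius $4$ gives (F1), with
$$\mu(t)\propto\cos(\pi\nu)(\kappa t)^\nu\mathsf I_\nu(\kappa t).$$
The cosine is nonzero because $s$ is not an integer.

**Verification of (F2).** Normalize so that $\|a\|_1=1$. Then $|\hat a(\omega)|\le\min(1,|\rho\omega|^M)$, while the spectral density is $\lesssim|\omega|^{-2s}$. Fourier inversion gives $|k*a|\lesssim\rho^{2\nu}$. At distance greater than $\rho$ from $J$, use Taylor's theorem and $|k^{(M)}(z)|\lesssim|z|^{2\nu-M}$, which follows by differentiating (F1).

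**Verification of (F3).** The reproducing kernel Hilbert space $\mathcal H_k$ is $H^s(\mathbb R)$ with an equivalent norm. The quantity $|K^{-1/2}\varphi_X|$ is the least $\mathcal H_k$ norm of an interpolant of $\varphi_X$, which proves the first claim.

For the second claim, use the Sobolev–Slobodeckij norm. At each pair of points in its double integral, at most two of the functions contribute.

Interpolating a vector by disjoint bumps of width $n^{-C_0}$ now gives $\|K^{-1}\|_2\lesssim n^{2\nu C_0}$.

For the upper bound on $\lambda_j$, interpolate $f$ at $M$ equispaced points in each of $j$ equal subintervals of $[0,1]$. By (F2), the pointwise mean squared error is $\lesssim j^{-2\nu}$. Thus $\sum_{i>Mj}\lambda_i\lesssim nj^{-2\nu}$, and monotonicity gives $\lambda_{2Mj}\lesssim nj^{-2s}$. Small indices are covered by $\operatorname{tr}K\lesssim n$.

**Verification of (F4).** For $a\in\mathbb R^n$, put $\phi=k*a$. Then
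$$a^TK_\tau a=\|\phi\|_{\mathcal H_k}^2+\tau\sum_i\phi(x_i)^2,\qquad a^T\varphi_X=\int_{\mathbb R}\phi\,\mathcal L\varphi,$$
where $\mathcal L$ is a constant multiple of $(\kappa^2-\partial^2)^s$.

Choose $\sigma\in(\frac12,\min(s,1))$, and partition $[0,1]$ into intervals of length between $q$ and $2q$. On each interval, the squared oscillation of $\phi$ is $\lesssim q^{2\sigma-1}$ times its squared local $H^\sigma$ seminorm, by Sobolev embedding. Averaging over the inputs in each interval and using (D),
$$n\|\phi\|_{L^2[0,1]}^2\lesssim\sum_i\phi(x_i)^2+nq^{2\sigma}\|\phi\|_{H^s}^2\lesssim a^TK_\tau a.\tag{9}$$

The operator $\mathcal L$ has a classical symbol of order $2s$. The $M$th derivative of its convolution kernel is therefore $\lesssim|z|^{-1-2s-M}$ for $z\ne0$ [13]. Taylor's theorem and the vanishing moments of $\varphi$ give
$$\|\mathcal L\varphi\|_{L^2(\mathbb R\setminus[0,1])}\lesssim n^{1+4s-\eta M}\|\varphi\|_{L^2}\lesssim n^{-1/2}\|\varphi\|_{H^{2s}}\tag{10}$$
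for large $M$. Apply the Cauchy–Schwarz inequality with (9) on $[0,1]$ and with (10) on its complement. This yields
$$|a^T\varphi_X|\lesssim n^{-1/2}\|\varphi\|_{H^{2s}}\,(a^TK_\tau a)^{1/2}.$$
Taking the supremum over $a$ proves (F4). $\square$
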